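# The Exact Attack Tolerance of High-Order Adaptive Gains in DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract—** Wang, Rajabinezhad, Beg and Zuo proposed a secondary controller for DC microgrids whose adaptive gain has order $\gamma$. It is meant to withstand every false data injection (FDI) attack of size $O(t^\gamma)$. This letter asks how much attack growth the controller tolerates for a given amount of attack smoothness. We answer the question in their error model, on every leader-rooted digraph, under local conditions that keep the gains positive. Consider attacks whose derivatives of orders $j=0,\dots,m$ are $O(t^{p-j})$, where $m\le\gamma$. The error is bounded for all such attacks if and only if $p\le\gamma-1+m/\gamma$. We also determine its worst-case growth or decay rate for every $p\ge0$. In particular, the envelope $O(t^\gamma)$ alone does not give a bounded error, contrary to the original claim. Two guarantees replace that claim. A bounded $\gamma$th derivative gives a cube-root ultimate bound, sharp up to a factor depending only on $\gamma$. Under the envelope alone, the long-run fraction of time with error above $R$ is $O(R^{-3/\gamma})$, and this order is attained.

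**Index Terms—** Adaptive gains, DC microgrids, resilient control, unbounded attacks, worst-case analysis.

## I. Introduction

Distributed secondary control lets the converters of a DC microgrid regulate voltage and share load using only their neighbors' data. It also exposes their input channels to injected signals, which need not be bounded. Adaptive coupling gains are an attractive defense because they need no attack detector and no knowledge of the attack amplitude. However, such a gain learns only from errors that have already occurred. Its success should therefore depend on how much warning an attack gives, as well as on how large the attack becomes.

Earlier defenses such as [2] assume a bounded first derivative of the attack. To remove this assumption, [1] introduced a gain of order $\gamma$ and stated that the error is uniformly ultimately bounded (UUB) whenever $|\delta_i(t)|\le\kappa_it^\gamma$. Later papers state UUB results for other protocols under polynomial [3] or exponential [4], [5] attacks. A bounded $\gamma$th derivative appears as an attack model in [4, Definition 1]. Polynomial signals can also be handled by linear integrator chains, which [6] tunes on undirected graphs using a bound on the graph spectrum. Gains driven by the squared error go back to [7], and their response to disturbances is studied in [8]. To our knowledge, no previous work gives a necessary and sufficient condition, or matching error rates, for the protocol of [1]. Under Assumptions 1 and 2 below, the contributions are:

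i) We find the worst-case error, up to constants, for every growth exponent $p\ge0$ and smoothness order $m\le\gamma$. Each controlled derivative raises the tolerable exponent by exactly $1/\gamma$. The case $p=\gamma$, $m=0$ disproves [1, Theorem 1].

ii) For attacks with bounded $\gamma$th derivative, we find the worst-case ultimate error of each converter, up to a factor independent of the network.

iii) For the original attack class, we find the sharp order of the time spent at large errors. The time-averaged squared error is bounded for all these attacks if and only if $\gamma=1$.

The proofs use three standard devices: a maximum principle for M-matrices, interpolation of Landau–Kolmogorov type, and a point-selection argument of the kind used in nonlinear PDE [9].

## II. Attack-Resilience Analysis

Consider $N$ converters and a leader. Let $a_{ij}\ge0$ be the communication weights, $\mathcal L$ the Laplacian, and $\mathcal G$ the diagonal matrix of nonnegative pinning gains. Put $H=\mathcal L+\mathcal G$. The regulation error of converter $i$ is $\varepsilon_i=V_i+R_i^{\rm vir}I_i-\Theta_{\rm ref}$, where $V_i$, $I_i$ and $R_i^{\rm vir}$ are its voltage, current and virtual impedance. As in [1], $\Theta_{\rm ref}$ is constant and the inputs do not saturate.

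For an integer $\gamma\ge1$ and a piecewise continuous attack $\delta$, the closed loop of [1] is

$$\dot\varepsilon_i=K_i\zeta_i+\delta_i,\qquad \zeta=-H\varepsilon,\qquad K_i=\sum_{\mu=0}^{\gamma}\xi_i^{(\mu)},\tag{1}$$

$$\xi_i^{(\gamma)}=\alpha_i(\zeta_i^2-\upsilon_iw_i),\qquad \hat\xi_i^{(\gamma)}=\rho_iw_i,\qquad w_i=\xi_i^{(\gamma-1)}-\hat\xi_i^{(\gamma-1)}.\tag{2}$$

Here $\alpha_i,\upsilon_i,\rho_i>0$. Write $\lambda_i=\alpha_i\upsilon_i+\rho_i$ and $\beta_i=\alpha_i\rho_i/\lambda_i$.

***Assumption 1:*** Every converter is reachable from the leader by a directed path.

Then $H$ is a nonsingular M-matrix, so $H^{-1}$ is entrywise nonnegative [10]. Hence $q=H^{-1}\mathbf 1_N$ has positive entries. We measure the error by
$$W(t)=\max_i|\varepsilon_i(t)|/q_i.$$

***Assumption 2:*** For each $i$, $\alpha_i\upsilon_i<1$. The initial values satisfy $\xi_i^{(\mu)}(0)\ge0$ for $\mu\le\gamma-2$, $\xi_i^{(\gamma-1)}(0)>0$, and $0\le\hat\xi_i^{(\gamma-1)}(0)\le\xi_i^{(\gamma-1)}(0)$.

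These local conditions keep $K_i$ positive.

***Definition 1:*** For $p\ge0$, $\kappa>0$ and an integer $0\le m\le\gamma$, the class $\mathcal F(p,m,\kappa)$ consists of the $C^m$ attacks with

$$|\delta_i^{(j)}(t)|\le\kappa(1+t)^{p-j}\qquad(1\le i\le N,\ 0\le j\le m)\tag{3}$$

for all $t\ge0$.

***Definition 2:*** The error is UUB over a class if there are $b,t_1>0$ such that $W(t)\le b$ for all $t\ge t_1$, all attacks in the class, and all $\varepsilon(0)$.

The positive constants $c,C$ may change from line to line. They depend only on the graph, $\gamma$, $p$, and the tuning and initial values in (2). They never depend on $\kappa$, $\delta$, $\varepsilon(0)$ or time. We write $f\asymp g$ for $cg\le f\le Cg$, and $|S|$ for the measure of a set $S$. Note that $|\varepsilon_i|+|\zeta_i|\le CW$.

We first establish three lemmas under Assumptions 1 and 2. Define the nondecreasing functions

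$$Z_i(t)=\int_0^t(t-s)^{\gamma-1}\zeta_i^2\,ds,\qquad Y_i(t)=(1+t)^{\gamma-1}+\int_0^t(1+t-s)^{\gamma-1}\zeta_i^2\,ds.$$

***Lemma 1:*** $K_i\asymp\zeta_i^2+Y_i$.

***Proof:*** Drop the index $i$. Since $\dot w=\alpha\zeta^2-\lambda w$, we have $w\ge0$, and therefore $\hat\xi^{(\gamma-1)}\ge0$. The variable $z=\hat\xi^{(\gamma-1)}+\rho w/\lambda$ satisfies

$$\dot z=\beta\zeta^2,\qquad z(0)>0,\qquad z\le\xi^{(\gamma-1)}\le(\lambda/\rho)z.\tag{4}$$

Thus $\xi^{(\gamma-1)}\asymp1+\int_0^t\zeta^2$. Integrating repeatedly and summing gives $X:=\sum_{\mu<\gamma}\xi^{(\mu)}\asymp Y$. Finally,

$$K=\alpha\zeta^2+X-\alpha\upsilon w,\qquad 0\le w\le X,\tag{5}$$

and $\alpha\upsilon<1$. ∎

Call converter $i$ *active* at time $t$ if $|\varepsilon_i(t)|=q_iW(t)>0$.

***Lemma 2:*** At continuity points of $\delta$, every active converter satisfies

$$|\zeta_i|\ge W,\qquad \frac{d}{dt}|\varepsilon_i|\le-K_iW+|\delta_i|.\tag{6}$$

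Solutions exist for all $t\ge0$. If $\delta$ has compact support, then $\zeta\in L^2(0,\infty)$.

***Proof:*** Suppose $\varepsilon_i=q_iW$; the other sign is symmetric. The off-diagonal entries of $H$ are nonpositive and $\varepsilon_j\le q_jW$. Hence $-\zeta_i\ge W(Hq)_i=W$, which gives (6).

The function $W$ is locally Lipschitz. Almost everywhere on $\{W>0\}$, its derivative equals that of $|\varepsilon_i|/q_i$ for each active $i$. Thus $\dot W\le-cW+C\max_j|\delta_j|$ almost everywhere. This excludes finite escape, since (2) is linear with input $\zeta_i^2$. It also gives exponential decay once the attack stops. ∎

The next lemma says that a smooth attack cannot become large without first increasing the gain.

***Lemma 3:*** Let $\ell>0$, $0\le m\le\gamma$ and $J=[t-2\gamma\ell,t]\subset[0,\infty)$. Suppose that on $J$ we have $W\le R$, $K_i\le\bar K$, $\delta_i\in C^m$ and $|\delta_i^{(m)}|\le Q$. Then

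$$|\delta_i(t)|\le2^m\left(\frac{2q_iR}{\ell}+\bar K\sqrt{\frac{Z_i(t)}{\ell^\gamma}}+Q\ell^m\right).\tag{7}$$

***Proof:*** The case $m=0$ is immediate. Otherwise, average the finite-difference inequality
$$\Big|\sum_{j=0}^m(-1)^j\binom mj\delta_i(t-jh)\Big|\le Qh^m$$
over $h\in[\ell,2\ell]$. For $j\ge1$, the average of $\delta_i(t-jh)$ is the mean of $\delta_i=\dot\varepsilon_i-K_i\zeta_i$ over $[t-2j\ell,t-j\ell]$. On this interval, the mean of $\dot\varepsilon_i$ has modulus at most $2q_iR/\ell$. The mean of $\zeta_i^2$ is at most $Z_i(t)/(j\ell)^\gamma$. Apply the Cauchy–Schwarz inequality and sum over $j$. ∎

To state the main result, put $p_m=\gamma-1+m/\gamma$ and

$$\Phi_1=(\kappa T^{p-m})^{1/3},\qquad \Phi_2=(\kappa T^{p-p_m})^{\gamma/(\gamma+2m)},\qquad \Phi_3=\kappa T^{p-\gamma+1}.$$

Let $\Phi(T)=\min\{\Phi_1,\Phi_2,\Phi_3\}$. For fixed $\kappa$, it has order $T^\theta$, where

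$$\theta=\min\left\{\frac{p-m}{3},\ \frac{\gamma(p-p_m)}{\gamma+2m},\ p-\gamma+1\right\}>-\gamma.\tag{8}$$

***Theorem 1:*** Let Assumptions 1 and 2 hold, and fix any $\varepsilon(0)$.

(a) If $T\ge1$ and the attack is $C^m$ and satisfies (3) on $[T/2,T]$, then $W(T)\le C\big(\Phi(T)+T^{-\gamma}\big)$.

(b) For every $T\ge1$, some attack in $\mathcal F(p,m,\kappa)$ gives $\max_{[T,2T]}W\ge c_0\Phi(T)$. Here $c_0>0$ may depend on $\varepsilon(0)$, but not on $T$ or $\kappa$.

(c) A single attack in $\mathcal F(p,m,\kappa)$ gives $\limsup_{t\to\infty}\log W(t)/\log t=\theta$.

The attacks in (b) and (c) are $C^\infty$, act on any one prescribed converter, and satisfy $|\delta_i(t)|\le\kappa t^p$.

***Proof:*** (a) Assume $W(T)>0$. Let $t_*$ maximize $(t-T/2)^\gamma W(t)$ on $[T/2,T]$. Put $d=t_*-T/2$, $R=W(t_*)$ and $I=[t_*-d/2,t_*]$. Then

$$W(T)\le(2d/T)^\gamma R\le R,\qquad W\le2^\gamma R\ \text{ on }I.\tag{9}$$

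Let $i$ be active at $t_*$, and put $A=R^2+Y_i(t_*)$. Note that $A\ge\max\{1+R^2,cT^{\gamma-1}\}$. Lemmas 1 and 2 give $K_i(t_*)\ge cA$, and $K_i\le CA$ on $I$.

The function $(t-T/2)^\gamma|\varepsilon_i(t)|$ is also maximal at $t_*$, so its left derivative there is nonnegative. By (6),
$$|\delta_i(t_*)|\ge\big(K_i(t_*)-\gamma q_i/d\big)R.$$
If $K_i(t_*)<2\gamma q_i/d$, then $d(1+R^2)\le C$. Hence $d^\gamma R\le C$, and (9) gives $W(T)\le CT^{-\gamma}$. We may therefore assume that

$$cAR\le|\delta_i(t_*)|\le C\kappa T^p.\tag{10}$$

In particular, $R\le C\Phi_3$. Define $a\ge1$ by $A=R^2a^\gamma$. Set $\ell=\Lambda a$, with a constant $\Lambda\ge1$ chosen below.

*Case 1: $2\gamma\ell\le d/2$.* The window of Lemma 3 lies in $I$. Using $Z_i(t_*)\le A$ and $A\ge1$, we obtain from (7) and (10)
$$cAR\le C\Lambda^{-1/2}AR+C\kappa T^{p-m}\Lambda^ma^m.$$
The constants here do not depend on $\Lambda$. Fix $\Lambda$ large enough to absorb the first term on the right. Then
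$$R^3a^{\gamma-m}\le C\kappa T^{p-m}.$$
Since $a\ge1$, we get $R\le C\Phi_1$. Since $a^\gamma\ge cT^{\gamma-1}/R^2$, we also get
$$R^{(\gamma+2m)/\gamma}\le C\kappa T^{p-m-(\gamma-1)(\gamma-m)/\gamma}=C\kappa T^{p-p_m}.$$
Thus $R\le C\Phi_2$, and $W(T)\le C\Phi(T)$.

*Case 2: $2\gamma\ell>d/2$.* Now $d\le Ca$. By (9) and (10),
$$W(T)^3\le(2d/T)^\gamma R^3\le CT^{-\gamma}AR\le C\Phi_0^3,\qquad \Phi_0:=(\kappa T^{p-\gamma})^{1/3}.$$
We have $\Phi_0\le\Phi_1$, and $\Phi_2=\Phi_0^s\Phi_3^{1-s}$ with $s=3m/(\gamma+2m)\in[0,1]$. Hence $W(T)\le C\min\{\Phi_0,\Phi_3\}\le C\Phi(T)$.

(b) Label the prescribed converter $1$. Fix a nonzero smooth function $\psi\ge0$, supported in $(0,1)$, with $|\psi^{(j)}|\le3^{-\gamma}$ for $0\le j\le\gamma$. For $1\le\ell\le T$, consider the pulse

$$\delta_1(t)=M\psi\Big(\frac{t-T}{\ell}\Big),\qquad M=\kappa T^{p-m}\ell^m.\tag{11}$$

For $j\le m$, its $j$th derivative has modulus at most $3^{-\gamma}\kappa T^{p-j}$. Since $T\le t$ and $1+t\le3T$ on its support, the pulse satisfies (3) and $|\delta_1(t)|\le\kappa t^p$.

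For later use, add this pulse to any earlier attack supported in $[0,T]$. Let $E=\int_0^\infty\zeta_1^2$ be computed under the earlier attack alone. It is finite by Lemma 2, and adding the pulse does not change the solution before $T$.

Put $R=\max_{[T,T+\ell]}W$. On this interval, Lemma 1 gives $|K_1|\le C\big((1+E)T^{\gamma-1}+R^2\ell^\gamma\big)$. Integrating (1) yields

$$cM\ell\le CR+C\big((1+E)T^{\gamma-1}+R^2\ell^\gamma\big)\int_T^{T+\ell}W\,dt.\tag{12}$$

Therefore $M\le C(1+E)T^{\gamma-1}R+CR^3\ell^\gamma$. It follows that $R\ge c(1+E)^{-1}\min\{f(\ell),g(\ell)\}$, where
$$f(\ell)=\kappa T^{p-m-\gamma+1}\ell^m,\qquad g(\ell)=(\kappa T^{p-m}\ell^{m-\gamma})^{1/3}.$$

If $f(1)\ge g(1)$, take $\ell=1$, and the minimum is $\Phi_1$. If $f(T)\le g(T)$, take $\ell=T$, and the minimum is $\Phi_3$. Otherwise take $\ell\in(1,T)$ with $f(\ell)=g(\ell)$. The common value is $\Phi_2$, because $f^{\gamma-m}g^{3m}=\Phi_2^{\gamma+2m}$. In every case,

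$$\max_{[T,2T]}W\ge\frac{c\,\Phi(T)}{1+E}.\tag{13}$$

Taking the earlier attack to be zero proves (b).

(c) Add such pulses one at a time. Let $E_n$ be the value of $E$ for the first $n$ pulses. Start the next pulse at a time $T_{n+1}>2T_n$ with $\log T_{n+1}\ge1+E_n$. The supports are disjoint, so the sum is smooth and satisfies (3). By (13), $\max_{[T_n,2T_n]}W\ge c\,\Phi(T_n)/\log T_n$ for every $n$. The limit superior is thus at least $\theta$. By (a) and (8), it is at most $\theta$. ∎

***Corollary 1:*** Under Assumptions 1 and 2, the error is UUB over $\mathcal F(p,m,\kappa)$ if and only if

$$p\le\gamma-1+\frac m\gamma.$$

Below this threshold, the error tends to zero. Above it, some smooth attack makes the error unbounded. For $p=\gamma$, the worst-case exponent is $\theta=(\gamma-m)/\max\{3,\gamma+2m\}$.

***Proof:*** Since $p_m\ge\max\{m,\gamma-1\}$, the number $\theta$ in (8) has the sign of $p-p_m$. Apply Theorem 1. ∎

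***Remark 1:*** For $p=\gamma$ and $m=0$, the attack in Theorem 1(c) satisfies the hypothesis of [1, Theorem 1], yet $\theta=\min\{\gamma/3,1\}>0$. The argument in [1] infers a large gain from a large present value of $|\zeta_i|$. By Lemma 1, a fixed error level produces a gain of order $t^\gamma$ only if it has persisted.

***Remark 2:*** Allowing $\alpha_i\upsilon_i\ge1$ does not restore boundedness for $p>p_m$. Suppose every attack in the class gave a bounded error. Under a compactly supported attack, $w_i$ is then bounded. Either $\zeta_i\notin L^2$ and $X_i\to\infty$, or $\zeta_i\in L^2$ and $w_i\to0$. In both cases (5) gives $\liminf K_i>0$, so the proof of Lemma 2 gives $E<\infty$. The pulse construction otherwise uses only $|K_i|\le C(\zeta_i^2+Y_i)$, which still holds. It therefore produces an unbounded error, a contradiction.

At the design degree $p=\gamma$, Corollary 1 requires control of all $\gamma$ derivatives. The next theorem gives the resulting error at each converter.

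***Theorem 2:*** Let Assumptions 1 and 2 hold, and fix any $\varepsilon(0)$ and $\kappa_1,\dots,\kappa_N\ge0$. Define

$$\sigma_i=\Big(\frac{\kappa_i}{\beta_i}\Big)^{1/3},\qquad b=H^{-1}\sigma,\qquad C_\gamma=2^\gamma\max\Big\{2,\frac{\gamma^\gamma}{\gamma!}\Big\}\big((\gamma-1)!\big)^{1/3}.$$

If $\delta$ is $C^\gamma$ for large $t$ and $\limsup_{t\to\infty}|\delta_i^{(\gamma)}|\le\kappa_i$ for all $i$, then
$$\limsup_{t\to\infty}|\varepsilon_i(t)|\le C_\gamma b_i\qquad\text{for all }i.$$
Conversely, some such attack gives $\varepsilon(t)=b$ for all $t\ge1$.

***Proof:*** For large $t$, (3) holds with $p=m=\gamma$ and some $\kappa$. By Theorem 1(a), $W$ is bounded, and so are $\zeta_i$ and $w_i$. In this proof, $O(\cdot)$ terms may depend on the trajectory.

Let $P_i=z_i+\sum_{\mu\le\gamma-2}\xi_i^{(\mu)}$, which is nondecreasing. From (5), and from repeated integration of (4),
$$K_i=P_i+O(1),\qquad Z_i\le(\gamma-1)!\,P_i/\beta_i.$$

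Put $e_i=\limsup|\varepsilon_i|$. Since $H^{-1}\ge0$, it suffices to prove $(He)_i\le C_\gamma\sigma_i$ for each $i$. The fluctuation lemma [11] states that a bounded differentiable function approaches its limit superior along a sequence on which its derivative tends to zero. Applying it to $\pm\varepsilon_i$, choose $t_n\to\infty$ with $|\varepsilon_i(t_n)|\to e_i$ and $\dot\varepsilon_i(t_n)\to0$. We have

$$|\zeta_i|\ge H_{ii}|\varepsilon_i|-\sum_{j\ne i}a_{ij}|\varepsilon_j|,\tag{14}$$

so $\liminf|\zeta_i(t_n)|\ge(He)_i$.

Suppose first that $P_i\to\infty$. Fix $k>\kappa_i$, and choose $t_0$ with $|\delta_i^{(\gamma)}|\le k$ on $[t_0,\infty)$. Set
$$y=\big((\gamma-1)!\,k/\beta_i\big)^{1/3},\qquad \ell^\gamma=yP_i(t)/k.$$
Then $\ell\to\infty$ and $Z_i(t)/\ell^\gamma\le y^2$. If $2\gamma\ell\le t-t_0$, Lemma 3 gives $|\delta_i(t)|\le2^{\gamma+1}yP_i(t)+O(1)$. Otherwise, Taylor's formula at $t_0$ gives
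$$|\delta_i(t)|\le\frac{k(2\gamma\ell)^\gamma}{\gamma!}+O(\ell^{\gamma-1})=\Big(\frac{(2\gamma)^\gamma}{\gamma!}\,y+o(1)\Big)P_i(t).$$
Letting $k\downarrow\kappa_i$, we obtain $\limsup|\delta_i|/K_i\le C_\gamma\sigma_i$. Evaluating $\zeta_i=(\dot\varepsilon_i-\delta_i)/K_i$ at $t_n$ proves $(He)_i\le C_\gamma\sigma_i$.

Suppose instead that $P_i$ is bounded. Then $\zeta_i\in L^2$ by (4). Lemma 3 with $\ell=1$ shows that $\delta_i$ is bounded, so $\dot\varepsilon_i$ is bounded. If $(He)_i>0$, then (14) gives $|\zeta_i|\ge(He)_i/2$ on intervals of a fixed length around all large $t_n$. This contradicts $\zeta_i\in L^2$. Hence $(He)_i\le0$.

For the converse, prescribe a smooth path $\varepsilon(t)$ that starts at $\varepsilon(0)$ and equals $b$ for $t\ge1$. Solve (2) along it and define $\delta_i=\dot\varepsilon_i-K_i\zeta_i$. For $t\ge1$ we have $\zeta_i=-\sigma_i$. Thus $\xi_i^{(\gamma)}$ equals $\beta_i\sigma_i^2$ plus a multiple of $e^{-\lambda_it}$. It follows that $\delta_i^{(\gamma)}=\sigma_iK_i^{(\gamma)}\to\beta_i\sigma_i^3=\kappa_i$. ∎

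Finally, we determine what the envelope of [1] guarantees by itself. For $R,r>0$, let

$$\pi(R)=\limsup_{T\to\infty}\frac{|\{t\in[0,T]:W(t)>R\}|}{T},\qquad \mathcal M_r=\limsup_{T\to\infty}\frac1T\int_0^TW^r\,dt.$$

***Theorem 3:*** Let Assumptions 1 and 2 hold, and fix any $\varepsilon(0)$.

(a) Every attack in $\mathcal F(\gamma,0,\kappa)$ gives $\pi(R)\le C(\kappa/R^3)^{1/\gamma}$ for all $R>0$, and $\mathcal M_r<\infty$ for all $r<3/\gamma$.

(b) A single smooth attack in this class gives $\pi(R)\ge c\min\{1,(\kappa/R^3)^{1/\gamma}\}$ for all $R>0$, and $\mathcal M_r=\infty$ for all $r>3/\gamma$.

In particular, $\mathcal M_2$ is finite throughout the class if and only if $\gamma=1$.

***Proof:*** (a) Put $D=\kappa(1+T)^\gamma$ and $S=\{t\in[0,T]:W>R\}$. Let $U_i$ be the set of $t\in S$ at which $i$ is active and $K_iR<2D$. On $U_i$ we have $\zeta_i^2\ge R^2$. Thus, for $t\in U_i$,
$$\frac{2D}R>K_i(t)\ge cR^2\int_{U_i\cap[0,t]}(t-s)^{\gamma-1}ds\ge\frac{cR^2}{\gamma}\,|U_i\cap[0,t]|^\gamma.$$
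Hence $U=\bigcup_iU_i$ has measure at most $C(D/R^3)^{1/\gamma}$.

By (6), $\dot W\le CD$ almost everywhere on $U$, and $\dot W\le-cD$ almost everywhere on $S\setminus U$. Integrating the derivative of $(W-R)_+=\max\{W-R,0\}$ gives

$$|S|\le C(D/R^3)^{1/\gamma}+C\,(W(0)-R)_+/D.\tag{15}$$

Dividing by $T$ proves the bound on $\pi$. For the moments, insert (15) into
$$\frac1T\int_0^TW^r\,dt\le\kappa^{r/3}+\int_{\kappa^{1/3}}^\infty rR^{r-1}\frac{|S|}{T}\,dR.$$

(b) Fix $0<\eta\le1$. After any compactly supported earlier attack, apply the pulse (11) with $p=\gamma$, $m=0$, $\ell=\eta T$ and $T$ large. Put $B=(\kappa\eta^{-\gamma})^{1/3}$, so that $M=B^3\ell^\gamma$. The same pulse then belongs to $\mathcal F(\gamma,\gamma,B^3)$.

For large $T$, the earlier attack vanishes on $[T/2,\infty)$ and $T^{-\gamma}\le B$. Theorem 1(a) therefore gives $W\le CB$ on $[T,T+\ell]$. Also $(1+E)T^{\gamma-1}=o(B^2\ell^\gamma)$ as $T\to\infty$. So (12) gives $\int_T^{T+\ell}W\ge cB\ell$ for large $T$. These two bounds imply that $W>c_1B$ on a subset of $[T,2T]$ of measure at least $c\eta T$. The constants $c,c_1$ are independent of $\eta$ and $E$.

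Add such pulses one at a time, using each value $\eta=2^{-k}$, $k\ge0$, infinitely often. The resulting attack satisfies
$$\pi\big(c_1\kappa^{1/3}2^{k\gamma/3}\big)\ge c\,2^{-k}\qquad(k\ge0).$$
Since $\pi$ is nonincreasing, the lower bound follows. Finally, $\mathcal M_r\ge R^r\pi(R)$, which tends to infinity with $R$ when $r>3/\gamma$. ∎

## III. Validation and Results

We apply the results analytically to the four-converter case study of [1]; no new simulations are reported. That study corresponds to $\gamma=2$ and uses $\alpha_i=1.5$. It does not list all the tuning values, so we take the remaining ones to satisfy Assumption 2. In particular, $\upsilon_i<2/3$. Corollary 1 gives the following.

| Controlled derivatives $m$ | Largest tolerable $p$ | Worst-case error for $p=2$ |
|---|---|---|
| 0 | $1$ | order $t^{2/3}$ |
| 1 | $3/2$ | order $t^{1/4}$ |
| 2 | $2$ | bounded |

After their onset, the attacks tested in [1] are quadratics with second derivatives $(1.6,1.4,1.6,1.0)$. Theorem 2 applies with $C_2=8$, which accounts for the bounded responses reported there.

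The exponent $1/4$ can also be checked directly. Start from $\varepsilon(0)=0$, prescribe
$$\varepsilon(t)=T^{1/4}\,\psi\big((t-T)/T^{1/4}\big)\,q,$$
and define $\delta_i=\dot\varepsilon_i-K_i\zeta_i$. On the support of this pulse, (2) gives $K_i=O(T)$ and $\dot K_i=O(T^{3/4})$. Hence $\delta_i=O(T^{5/4})$ and $\dot\delta_i=O(T)$. For large $T$, this attack is much smaller than the tested quadratics, and its slope is of no higher order. It nevertheless causes an error of order $T^{1/4}$.

## IV. Conclusion

This letter has determined the tradeoff between attack growth and attack smoothness for the adaptive protocol of [1], in its error model and under Assumptions 1 and 2. A gain of order $\gamma$ tolerates growth of degree exactly $\gamma-1+m/\gamma$ when $m\le\gamma$ derivatives are controlled. At degree $\gamma$, the protocol therefore moves the derivative requirement from the first derivative to the $\gamma$th. When that requirement holds, the ultimate error follows a cube-root law. Under the envelope alone, the peaks can be unbounded, but the fraction of time spent above level $R$ has sharp order $R^{-3/\gamma}$. To obtain a bounded error from a growth envelope of degree $p$ alone, it is necessary and sufficient to choose $\gamma\ge p+1$.
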